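# A Short Proof of the Oracle Inequality for Inverse Covariance Estimation via Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan (2010) estimates a high dimensional inverse covariance matrix by running one Dantzig selector per variable, and proves an oracle inequality for the error in the matrix $\ell_1$ norm. We give a short, self-contained proof of this inequality with explicit constants. A single identity controls the regression coefficients and the residual variance together, before any use is made of sparsity. The proof also shows that the eigenvalue and approximation constraints on the oracle matrices are unnecessary.

**Keywords:** Dantzig selector, inverse covariance matrix, linear programming, oracle inequality, sparsity

## 1. Introduction

Let $X^{(1)},\ldots,X^{(n)}$ be independent copies of a random vector $X\in\mathbb R^p$, $p\ge2$, with nonsingular covariance matrix $\Sigma_0$. We wish to recover $\Omega_0=\Sigma_0^{-1}$ from the sample covariance matrix

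$$S=\frac1n\sum_{m=1}^n(X^{(m)}-\bar X)(X^{(m)}-\bar X)',$$

where $\bar X$ is the sample mean. When $p\ge n$, $S$ cannot be inverted, and some structure in $\Omega_0$ must be exploited. Building on the neighborhood regressions of Meinshausen and Bühlmann (2006), Yuan (2010) regresses each variable on the others with the Dantzig selector (Candès and Tao, 2007), divides by the residual variance, and symmetrizes. The main theorem of that paper bounds the error of this estimate by the best trade-off between approximation error and degree over a set of oracle matrices.

The original proof compares the fitted regression coefficients with those of an oracle matrix. It bounds their $\ell_1$ distance by way of the $\ell_2$ norm and a quadratic form, and then compares the oracle coefficients with the true ones. Both bounds enter an analysis of the residual variance, which in turn enters an analysis of the off-diagonal entries. We know of no other proof of the full inequality. Xue and Zou (2012, Theorem 2) treat a rank-based version of the estimate when $\Omega_0$ is exactly sparse. Sun and Zhang (2013) and Wu, Wang and Liu (2021) allow approximate sparsity but study other estimates.

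The closest work in method is the analysis of the CLIME estimate by Cai, Liu and Luo (2011, Theorem 6), and we borrow their plan: show that the truth is feasible, multiply by $\Omega_0$ to get an entrywise bound, and compare $\ell_1$ norms to get a columnwise bound. Their theorem does not cover Yuan's estimate, whose linear program leaves one coordinate of the residual unconstrained and whose solution is then divided by a random variance. It is also known that neighborhood regressions approximately invert $S$. See van de Geer et al. (2014, Equation 10) for the Lasso, and van de Geer (2014, Section 2.4) for the use of the Dantzig selector. The bounds there depend on the random variance.

Our observation is that this variance needs no analysis of its own. If the entrywise bound is derived *before* dividing by the variance, then its diagonal coordinate says exactly that the variance is well estimated. What remains is the triangle inequality for real numbers, and the oracle matrix is never used as a competitor in the linear program.

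Section 2 recalls the estimate and Section 3 states the results. Section 4 compares the two arguments. The proofs are in Section 5 and rely on none of the results cited above.

## 2. Methodology

For a $p\times p$ matrix $B$, write

$$\|B\|_{\ell_1}=\max_i\sum_j|B_{ji}|,\qquad \|B\|_{\max}=\max_{i,j}|B_{ji}|,\qquad \deg(B)=\max_i\#\{j:B_{ji}\ne0\}.$$

We have $\|Bx\|_{\ell_\infty}\le\|B\|_{\max}\|x\|_{\ell_1}$ and, for symmetric $B$, $\|Bx\|_{\ell_\infty}\le\|B\|_{\ell_1}\|x\|_{\ell_\infty}$. The $i$th coordinate vector is denoted by $e_i$.

### 2.1 Initial Estimate

Fix a tuning parameter $\delta>0$. For each $i$, let $u\in\mathbb R^p$ solve

$$\min\|u\|_{\ell_1}\qquad\text{subject to }u_i=1\text{ and }|(Su)_j|\le\delta\text{ for all }j\ne i.\tag{1}$$

The $i$th column of the initial estimate $\tilde\Omega$ is

$$\tilde\Omega e_i=u/s,\qquad\text{where } s=u'Su.$$

This is Yuan's definition in different notation. Indeed, if $u_{-i}=-\beta$, the constraint in (1) reads $\|S_{-i,i}-S_{-i,-i}\beta\|_{\ell_\infty}\le\delta$, and $s=S_{ii}-2\beta'S_{-i,i}+\beta'S_{-i,-i}\beta$ is the residual variance.

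### 2.2 Symmetrization

The final estimate $\hat\Omega$ minimizes $\|\Omega-\tilde\Omega\|_{\ell_1}$ over symmetric matrices $\Omega$. As Yuan (2010) observes, $\Omega_0$ is a competitor in this problem, so

$$\|\hat\Omega-\Omega_0\|_{\ell_1}\le\|\hat\Omega-\tilde\Omega\|_{\ell_1}+\|\tilde\Omega-\Omega_0\|_{\ell_1}\le2\|\tilde\Omega-\Omega_0\|_{\ell_1}.\tag{2}$$

The results below hold for every choice of minimizers, and each includes the assertion that the estimate is well defined.

## 3. Theory

We keep the tail assumption of Yuan (2010): for fixed constants $c_0$ and $T>0$,

$$\mathbb Ee^{tX_i^2}\le c_0\qquad\text{for all }|t|\le T\text{ and }i=1,\ldots,p.\tag{3}$$

Throughout, $A>0$ is arbitrary and

$$\lambda=\lambda_{\min}(\Omega_0),\qquad c=\max\{c_0,4\},\qquad r=\sqrt{\frac{(A+1)\log p}{n}}.$$

### 3.1 Oracle Inequality

For $\nu>1$, $\eta\ge0$ and $\tau>0$, the oracle set $O(\nu,\eta,\tau)$ consists of the symmetric matrices $\Omega$ such that

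$$\nu^{-1}\le\lambda_{\min}(\Omega)\le\lambda_{\max}(\Omega)\le\nu,\qquad\|\Sigma_0\Omega-I\|_{\max}\le\eta,\qquad\|\Omega\|_{\ell_1}\le\tau.$$

With the convention $\inf\emptyset=\infty$, put

$$\Delta=\inf_{\Omega\in O(\nu,\eta,\tau)}\big(\|\Omega-\Omega_0\|_{\ell_1}+\deg(\Omega)\delta\big).$$

The following is Theorem 1 of Yuan (2010), with the constants made explicit.

**Theorem 1** *Let*

$$C_1=\max\Big\{4,\frac{192\tau^3}{\lambda}\Big\},\qquad C_2=\min\Big\{\tau,\frac\tau\lambda,\frac{\lambda}{16\tau^2}\Big\},\qquad C_3=\max\Big\{1,\frac{18c^2}{T}\Big\}.$$

*If $\Delta\le C_2$ and*

$$\delta\ge\nu\eta+C_3\nu\tau\lambda^{-1}r,\tag{4}$$

*then, with probability at least $1-p^{-A}$,*

$$\|\hat\Omega-\Omega_0\|_{\ell_1}\le C_1\Delta.$$

Because $\hat\Omega-\Omega_0$ is symmetric, the bound also holds in the $\ell_\infty$ and $\ell_2$ operator norms. The original statement lets $C_1$ and $C_2$ depend on $\nu$ and $\lambda_{\max}(\Omega_0)$ as well, which turns out to be unnecessary.

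The original statement describes $C_3$ as depending only on $c_0$. This must be read with $T$ held fixed, in agreement with Lemma 12 of that paper, since constants that are all free of $T$ do not exist. To see this, take $p=2$ and $X=R\xi$. Here $\xi$ is a pair of independent random signs and, independently, $R^2$ equals $(n^2+1)/2$ with probability $n^{-2}$ and $1/2$ otherwise. Then $\Omega_0=I$, and (3) holds with $c_0=e$ and $T=n^{-2}$. As $n\to\infty$, $S\to I/2$ in probability, and hence $\hat\Omega\to2I$ for every fixed $\delta$. But $\Delta=\delta$ for $(\nu,\eta,\tau)=(2,0,1)$, so constants free of $T$ would give a contradiction at $\delta=\min\{C_2,1/(2C_1)\}$.

### 3.2 Sparse and Approximately Sparse Models

The same proof gives a bound with no oracle set. For a number $L\ge\|\Omega_0\|_{\ell_1}$, write

$$\kappa=L/\lambda,\qquad\zeta=4\kappa L^2\delta.\tag{5}$$

**Theorem 2** *If $r\le1$ and $9c^2\kappa r/T\le\delta\le1/(4\kappa L)$, then, with probability at least $1-p^{-A}$,*

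$$\|\tilde\Omega-\Omega_0\|_{\max}\le\zeta\qquad\text{and}\qquad\|\hat\Omega-\Omega_0\|_{\ell_1}\le2\zeta+4\max_i\sum_j\min\{|\Omega^0_{ji}|,\zeta\},\tag{6}$$

*where $\Omega^0_{ji}$ are the entries of $\Omega_0$.*

The sum in (6) is a capped $\ell_1$ measure of sparsity, of the kind used by Sun and Zhang (2013). It is at most $d\zeta$ if $\deg(\Omega_0)\le d$. It is at most $M\zeta^{1-\alpha}$ if $\max_i\sum_j|\Omega^0_{ji}|^\alpha\le M$ for some $0<\alpha<1$, because $\min\{x,\zeta\}\le x^\alpha\zeta^{1-\alpha}$. With $L$ and $1/\lambda$ bounded and $\delta$ a large multiple of $(n^{-1}\log p)^{1/2}$, this yields the rates

$$d\Big(\frac{\log p}{n}\Big)^{1/2}\qquad\text{and}\qquad M\Big(\frac{\log p}{n}\Big)^{(1-\alpha)/2}$$

found in Theorems 4 and 6 of Yuan (2010).

## 4. Discussions

Lemma 3 below does the work of Lemmas 8–11 of Yuan (2010) and of the estimates that connect them. The saving comes from the order of the steps. In the original, the residual variance is controlled through the $\ell_1$ error of the regression, so sparsity and the oracle matrix are carried through every estimate. Here the variance is controlled by one coordinate of an entrywise bound that requires no sparsity. No oracle regression coefficients, $\ell_2$ estimates or lower bounds on quadratic forms are needed.

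Of an oracle matrix we use only that it is nonzero and has $\ell_1$ norm at most $\tau$. Theorem 1 therefore remains true with the infimum taken over all such matrices and with (4) weakened to $\delta\ge C_3\tau\lambda^{-1}r$. Moreover, Lemma 3 is deterministic and does not require $S$ to be positive semidefinite, so it also applies to rank-based matrices such as those of Xue and Zou (2012). We have not tried to optimize the dependence of the constants on $\tau$ or $L$.

## 5. Proofs

### 5.1 Proof of Theorem 1

We start with the deterministic part, in the notation of (5).

**Lemma 3** *If $\kappa\|S-\Sigma_0\|_{\max}\le\delta\le1/(4\kappa L)$, then (6) holds.*

**Proof** Fix $i$ and let $\omega=\Omega_0e_i$. Note that $\lambda\le\omega_i\le\|\omega\|_{\ell_1}\le L$, so $\kappa\ge1$. The vector $w=\omega/\omega_i$ has $w_i=1$ and $\|w\|_{\ell_1}\le\kappa$. For $j\ne i$ we have $(\Sigma_0w)_j=0$, and hence $|(Sw)_j|\le\kappa\|S-\Sigma_0\|_{\max}\le\delta$. Thus $w$ is feasible in (1), and the solution $u$ satisfies

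$$\|u\|_{\ell_1}\le\|\omega\|_{\ell_1}/\omega_i\le\kappa.\tag{7}$$

Now consider the identity

$$u-s\omega=\Omega_0\big[(\Sigma_0-S)u+(Su-se_i)\big].$$

By (7), every entry of $(\Sigma_0-S)u$ is at most $\delta$ in absolute value. By (1), so is every entry of $Su-se_i$ except the $i$th. That entry is $(Su)_i-u'Su=-\sum_{j\ne i}u_j(Su)_j$, which is at most $\kappa\delta$ in absolute value. Therefore

$$\|u-s\omega\|_{\ell_\infty}\le\rho:=2\kappa L\delta\le\tfrac12.\tag{8}$$

Since $u_i=1$, the $i$th coordinate of (8) gives $s\omega_i\ge1-\rho$. In particular $s\ge1/(2L)$, so the column $\tilde\omega=u/s$ of $\tilde\Omega$ is well defined. Dividing (8) and (7) by $s$, and noting that $\zeta=2L\rho$, we get

$$\|\tilde\omega-\omega\|_{\ell_\infty}\le\zeta,\qquad\|\tilde\omega\|_{\ell_1}\le\frac{\|\omega\|_{\ell_1}}{1-\rho}\le(1+2\rho)\|\omega\|_{\ell_1}\le\|\omega\|_{\ell_1}+\zeta.\tag{9}$$

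This proves the first half of (6). For real $x$ and $y$,

$$|x-y|\le|x|-|y|+2\min\{|y|,|x-y|\},$$

because either value of the minimum turns this into a triangle inequality. Take $x=\tilde\omega_j$ and $y=\omega_j$, sum over $j$, and apply (9):

$$\|\tilde\omega-\omega\|_{\ell_1}\le\zeta+2\sum_j\min\{|\omega_j|,\zeta\}.$$

Maximizing over $i$ and using (2) proves the second half. ∎

The only probabilistic input is a standard exponential moment bound, which we prove for completeness.

**Lemma 4** *If $r\le1$, then $\|S-\Sigma_0\|_{\max}\le9c^2r/T$ with probability at least $1-p^{-A}$.*

**Proof** Put $Y_0=1$ and $Y_j=\sqrt T X_j$ for $1\le j\le p$, and let $\mathbb E_n$ denote the sample average. For $W=\pm Y_jY_k$ with $0\le j\le k\le p$, convexity and (3) give

$$\mathbb Ee^{|W|}\le\tfrac12\big(\mathbb Ee^{Y_j^2}+\mathbb Ee^{Y_k^2}\big)\le c.$$

As $r\le1$, the exponential series shows that $e^{rW}\le1+rW+r^2e^{|W|}$. Hence $\mathbb Ee^{rW}\le\exp(r\mathbb EW+cr^2)$, and Markov's inequality applied to $\exp(nr\mathbb E_nW)$ yields

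$$\mathbb P\{\mathbb E_nW-\mathbb EW>2cr\}\le e^{-cnr^2}=p^{-c(A+1)}\le p^{-4-A}.$$

There are $(p+1)(p+2)\le p^4$ choices of $W$. So, with probability at least $1-p^{-A}$,

$$|(\mathbb E_n-\mathbb E)Y_jY_k|\le2cr\qquad\text{for all }0\le j,k\le p.$$

On this event, $|\mathbb EY_j|\le c$ and $|\mathbb E_nY_k|\le3c$, because $Y_j=Y_0Y_j$ is one of the variables $W$. For $1\le j,k\le p$ it follows that

$$\begin{aligned}T|(S-\Sigma_0)_{jk}|&\le|(\mathbb E_n-\mathbb E)Y_jY_k|+|(\mathbb E_n-\mathbb E)Y_j|\,|\mathbb E_nY_k|+|\mathbb EY_j|\,|(\mathbb E_n-\mathbb E)Y_k|\\&\le2cr(1+3c+c)\le9c^2r.\qquad∎\end{aligned}$$

It remains to check that the hypotheses of Theorem 1 imply those of the two lemmas. Every $\Omega\in O(\nu,\eta,\tau)$ satisfies $\deg(\Omega)\ge1$ and $\|\Omega_0\|_{\ell_1}\le\tau+\|\Omega-\Omega_0\|_{\ell_1}$. Consequently,

$$\delta\le\Delta\le C_2\qquad\text{and}\qquad\|\Omega_0\|_{\ell_1}\le\tau+\Delta\le2\tau.$$

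We may thus take $L=2\tau$, which gives $\kappa=2\tau/\lambda$, $\zeta=32\tau^3\delta/\lambda$ and $\delta\le\lambda/(16\tau^2)=1/(4\kappa L)$. By (4), $C_3\tau r/\lambda\le\delta\le\tau/\lambda$, so $r\le1$. By Lemma 4, with probability at least $1-p^{-A}$,

$$\kappa\|S-\Sigma_0\|_{\max}\le\frac{18c^2}{T}\cdot\frac{\tau r}{\lambda}\le\delta,$$

and then (6) holds by Lemma 3. Finally, for any $\Omega\in O(\nu,\eta,\tau)$,

$$\min\{|\Omega^0_{ji}|,\zeta\}\le|\Omega_{ji}-\Omega^0_{ji}|+\zeta\,\mathbb I(\Omega_{ji}\ne0).$$

Substituting this into (6) gives

$$\|\hat\Omega-\Omega_0\|_{\ell_1}\le4\|\Omega-\Omega_0\|_{\ell_1}+6\deg(\Omega)\zeta\le C_1\big(\|\Omega-\Omega_0\|_{\ell_1}+\deg(\Omega)\delta\big).$$

The event does not depend on $\Omega$, so we may take the infimum. ∎

### 5.2 Proof of Theorem 2

On the event of Lemma 4 we have $\kappa\|S-\Sigma_0\|_{\max}\le9c^2\kappa r/T\le\delta$, so Lemma 3 applies. ∎
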